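# Minimum Preimage Growth in Lossy Markov Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor in the exponent, how few preimages a realizable output of length $n$ can have when a finite, irreducible, aperiodic Markov chain is passed through a function. The minimum is bounded, or $n^{\Theta(1)}$, or
$$\exp\Theta\big(n^{\alpha_0}(\log n)^{\alpha_1}(\log\log n)^{\alpha_2}\cdots\big),$$
with finitely many non-negative rational exponents satisfying $\alpha_0>0$ and $\sum_i\alpha_i\le1$. The case and the exponents are computable from the transition graph.

We also construct, for every rate in this list, a lossy aggregation onto two symbols that attains it. This shows how much of the almost-sure exponential growth found by Geiger and Temmel remains when every realization is taken into account.

**Index Terms:** information loss, lumping, Markov chain, preimage count, products of integer matrices

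## I. Introduction

When states of a Markov chain are merged, several trajectories may produce the same output. Their number, the preimage count, is the size of the list that a zero-error decoder has to return. Its logarithm is the amount of side information needed to select the correct trajectory.

Geiger and Temmel proved a dichotomy for this count [2]. If the merging preserves the entropy rate, the count is almost surely bounded. Otherwise it almost surely grows exponentially. In [1] they showed that the first statement holds for every realization, and they asked for a deterministic analog of the second. The literal analog fails for a simple reason: some outputs may avoid all ambiguous parts of the transition graph. The question is therefore which lower bounds do hold for every realization, in particular when ambiguity cannot be avoided.

The corresponding upper bounds are well understood. The *largest* number of runs of an automaton on a word of length $n$, like the largest norm of a product of $n$ non-negative integer matrices, is bounded, polynomial, or exponential [3]–[5]. For strongly connected graphs the polynomial case disappears [6], and bounds for the bounded case have recently been sharpened [7]. These results do not describe the *smallest* count.

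The closest earlier work known to us is by Colcombet, Daviaud, and Zuleger [8]. For a max-plus automaton with non-negative integer weights, they show that the maximum length of a word of value at most $L$ is eventually infinite or is $\Theta(L^\beta)$, with a computable rational $\beta\ge1$. We take from their work the strategy of combining factorization forests [9] with a linear program for the exponents. A max-plus automaton records only its best run, however, while a preimage count adds up all runs. A choice among $m$ positions then contributes $\log m$ bits. These contributions accumulate and make the program nonlinear.

We solve the nonlinear program and obtain the complete list of growth rates, stated in Section III. The list contains $\exp\Theta(\sqrt{n\log n})$ and $\exp\Theta(\sqrt{n\log\log\log n})$. It does not contain $\exp\Theta(\sqrt n\log n)$, $\exp\Theta(n/\log n)$, or $n^{\Theta(\log n)}$. Section IV constructs a chain for every rate in the list, and Section V illustrates the construction with a toy example.

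## II. Preliminaries & Notation

Let $\mathbf X$ be a stationary, irreducible, aperiodic Markov chain with transition matrix $\mathbf P$ on a set $\mathcal X$ of $N$ states. Its *transition graph* has an edge from $i$ to $j$ iff $P_{i,j}>0$. A surjection $g$ from $\mathcal X$ to a set $\mathcal Y$ of $M$ symbols defines the *lumping* $(\mathbf P,g)$ and the process $Y_n:=g(X_n)$. The lumping is *information-preserving* if
$$\overline H(\mathbf X|\mathbf Y):=\lim_{n\to\infty}\tfrac1nH(X_1^n|Y_1^n)$$
vanishes, and *lossy* otherwise.

For a non-empty word $w$ over $\mathcal Y$, let $|w|$ be its length and $T(w)$ the number of walks in the transition graph that $g$ maps to $w$. The word is *realizable* if $T(w)>0$. An infinite sequence is realizable if all its prefixes are. A walk has at most $N$ one-step extensions at either end, so
$$T(uwu')\le N^{|u|+|u'|}\,T(w).\tag{1}$$

Logarithms are binary, and $\log^{(i)}$ is the $i$-fold iterated logarithm. We write $a\lesssim b$ for $a=O(b)$ and $a\asymp b$ for $a=\Theta(b)$. Implied constants may depend on the lumping or on the fixed parameters of a construction. Asymptotic statements in $n$, $L$, or $\ell$ concern large values of that parameter.

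## III. Previous Results & Extensions

For an information-preserving lumping, $T$ is bounded on all words [1, Prop. 1]. For a lossy lumping, there is a $C>1$ such that, almost surely [2, Thm. 1],
$$\liminf_{n\to\infty}\sqrt[n]{T(Y_1^n)}\ge C.\tag{2}$$
The best lower bound valid for every realization is the following quantity.

**Definition 1 (Minimum Preimage Count).** Let
$$\tau_n:=\min\{T(w): w\in\mathcal Y^n,\ T(w)>0\}.$$

**Definition 2 (Admissible Exponents).** A finite vector $\alpha=(\alpha_0,\dots,\alpha_r)$ of non-negative rationals is *admissible* if $\alpha_0>0$ and $\sum_{i=0}^r\alpha_i\le1$. We put
$$\phi_\alpha(n):=n^{\alpha_0}\prod_{i=1}^r(\log^{(i)}n)^{\alpha_i},\qquad \Phi_\alpha(L):=\Big(L\prod_{i=1}^r(\log^{(i)}L)^{-\alpha_i}\Big)^{1/\alpha_0}.$$

Both functions are eventually increasing. They are inverse to each other up to constant factors, because for every fixed $c>0$,
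$$\Phi_\alpha(c\,\phi_\alpha(n))/n\longrightarrow (c\,\alpha_0^{-\alpha_1})^{1/\alpha_0},\tag{3}$$
where $\alpha_1:=0$ if $r=0$.

**Proposition 1 (Possible Growth Rates).** *Every lumping satisfies exactly one of the following:*

* *(a) $\tau_n$ is bounded;*
* *(b) $\log\tau_n\asymp\log n$;*
* *(c) $\log\tau_n\asymp\phi_\alpha(n)$ for an admissible $\alpha$.*

*The case, and the vector $\alpha$ in case (c), are computable from the transition graph and $g$.*

*Proof:* See Appendix A.

The proposition concerns the best word of each length. Its consequences for individual realizations are as follows.

**Corollary 1.** *There is a $C>1$ such that (2) holds for every realizable sequence iff the lumping is in case (c) with $\alpha_0=1$. This property is therefore decidable.*

*In case (c) with $\alpha_0<1$, the preimage count grows exponentially along every periodic realizable sequence. Nevertheless, some realizable sequence $y$ satisfies $\log T(y_1^n)\asymp\phi_\alpha(n)$ along infinitely many $n$.*

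*Proof:* See Appendix B.

The proof of Proposition 1 also gives a counterpart to the classification of largest matrix products in [5].

**Corollary 2.** *Consider a finite set of non-negative integer $N\times N$ matrices that has non-zero products of every length. The conclusion of Proposition 1 holds with $\tau_n$ replaced by the least sum of entries of a non-zero product of at least $n$ factors.*

*Proof:* See Appendix A.

No rate can be removed from the list, even for binary outputs.

**Proposition 2 (Attained Growth Rates).** *Case (a), case (b), and case (c) with any prescribed admissible $\alpha$ each occur for a lossy lumping with $M=2$.*

*Proof:* See Appendix C, which analyzes the construction of the next section.

## IV. A Construction from Sums and Products

Fix $k\ge1$. We first work over the alphabet $\{0,\dots,k\}$.

**Definition 3 (Blocks & Counters).** The only *$0$-block* is the letter $0$. For $1\le v\le k$, a *$v$-block* consists of one or more $(v-1)$-blocks, called its *children*, followed by the letter $v$.

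A *counter* has a base level $\beta\in\{0,\dots,k-1\}$, and at each level $v>\beta$ it either *adds* or *multiplies*. Its value on a $\beta$-block is $2$. Its value on a $v$-block with $v>\beta$ is, accordingly, the sum or the product of its values on the children.

All values are at least $2$. The length of a $k$-block is within a factor $k+1$ of its number of zeros.

**Proposition 3.** *Let $f_1,\dots,f_p$ be counters, let $f:=\sum_sf_s$, and let $\phi$ be $\log$ or $\phi_\alpha$ for an admissible $\alpha$. Suppose that $\log f(w)\gtrsim\phi(|w|)$ for all long $k$-blocks and that $\log f(w)\lesssim\phi(|w|)$ for infinitely many $k$-blocks. Then some lossy lumping with $M=2$ has $\log\tau_n\asymp\phi(n)$.*

*Proof:* We use the position construction for regular expressions [10]. A *gadget* of level $v$ is a vertex-labeled digraph with designated entries and exits. Its exits are exactly the vertices labeled $v$, and they have no outgoing edges. It *computes* the number of entry-to-exit walks with a given label sequence. To *link* one gadget to another is to add all edges from the exits of the first to the entries of the second.

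Let $U_0$ be one vertex labeled $0$, which is both entry and exit. Given a gadget $G$ of level $v-1$, we build two gadgets of level $v$. Each has a new vertex labeled $v$ as its only exit.

* For $\Pi(G)$, link $G$ to itself and to the new vertex. The entries are those of $G$. In particular, $U_v:=\Pi(U_{v-1})$ computes the indicator function of the $v$-blocks.
* For $\Sigma(G)$, take two further copies $U',U''$ of $U_{v-1}$. Link $U'$ to itself and to $G$. Link each of $G$ and $U''$ to $U''$ and to the new vertex. The entries are those of $U'$ and $G$.

A walk splits uniquely after its vertices labeled $v-1$. Hence $\Pi(G)$ computes the product over the children, and $\Sigma(G)$ computes the sum. Starting from two disjoint copies of $U_\beta$, we obtain a gadget for any counter.

Take the disjoint union of the gadgets for $f_1,\dots,f_p$ and link every gadget to every gadget. Every vertex lies on an entry-to-exit walk, so the resulting graph is strongly connected. It has a loop at a vertex labeled $0$. Now replace each vertex labeled $v$ by a path labeled $1^v0$, and write $c(\cdot)$ for the same substitution on words. Any positive transition probabilities on this graph give an irreducible, aperiodic chain with binary output. For $k$-blocks $w_1,\dots,w_j$,
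$$T\big(c(k\,w_1\cdots w_j)\big)=p\prod_{t=1}^jf(w_t).\tag{4}$$

A realizable word of length $n$ can be extended by $O(1)$ letters on both sides to a word of the form in (4), with $n':=\sum_t|w_t|\asymp n$. Since $\phi(n)/n$ is eventually non-increasing and $\log f\ge1$, we have $\log f(w_t)\gtrsim|w_t|\,\phi(n')/n'$ for every $t$. Thus (1) and (4) give $\log\tau_n\gtrsim\phi(n)$.

Taking $j=1$ gives the reverse bound for infinitely many $n$. The ratio of two different rates in Proposition 1 tends to zero or infinity, so $\log\tau_n\asymp\phi(n)$. The lumping is lossy because $T$ is unbounded. ∎

We now choose counters for an admissible $\alpha$ with $\alpha_0<1$. By appending or deleting zeros, assume that $r\ge1$, and that $\alpha_r>0$ if $r\ge2$. Choose $p$ such that $q:=\alpha_0p$ and all $\alpha_ip$ are integers, and such that some integer $\kappa$ satisfies
$$\max(0,2q-p)<\kappa<q^2/p.\tag{5}$$
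This is possible because $\alpha_0^2>\max(0,2\alpha_0-1)$.

Partition the counter indices $\{1,\dots,p\}$ into possibly empty sets $B_0,\dots,B_r$ with $|B_i|=\alpha_ip$ for $i\ge1$. Admissibility gives $|B_0|\ge q$. Fix $K\subset B_0$ with $|K|=q-1$. Choose $s_r\in B_0\setminus K$ and, if $r\ge2$, choose $s_{r-1}\in B_r$. Define the remaining indices down to $s_1$ by $s_{i-2}:=s_i$.

Each level $v$ is described by a $q$-element set $Z_v$, the counters that multiply at $v$. The levels are arranged in *stages* $r,r-1,\dots,1$, beginning at level $1$:

* Stage $i\ge2$ has one level $K\cup\{s\}$ for each $s\in(B_0\cup B_i\cup\dots\cup B_r)\setminus K$. The level with $s=s_i$ comes first.
* Stage $1$ begins with $Z^*:=K\cup\{s_1\}$. It then has one level for every $q$-element set $Z$ with $|Z\cap Z^*|=\kappa$.

Let $k$ be the total number of levels. A counter in $B_0$ has its base just below the first level at which it multiplies. All other counters have base $0$. Above its base, a counter adds wherever it does not multiply.

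Exactly $q$ of the $p$ counters multiply at each level, which produces the exponent $\alpha_0=q/p$. The stages are arranged so that each counter in $B_i$ contributes an additional factor $(\log^{(i)}n)^{1/p}$.

## V. A Toy Example

The mechanism is already visible with two counters of base $0$. Let $f_1$ multiply at the odd levels and $f_2$ at the even levels.

For $k=2$, the graph of Proposition 3 has 14 states before the binary substitution. On the block $w=0^{n_1}1\cdots0^{n_j}1\,2$,
$$f(w)=\sum_{t=1}^j2^{n_t}+\prod_{t=1}^j2n_t.$$
The first term penalizes long runs of zeros, and the second penalizes many runs. If $\log f(w)\le L$, then all $n_t\le L$ and $\sum_t\log(2n_t)\le L$. Hence $\sum_tn_t\le L^2/\log(2L)$. About $L/\log(2L)$ runs of length about $L$ attain this bound up to constants. Therefore
$$\log\tau_n\asymp\sqrt{n\log n}.$$

For $k=3$, consider the block in which every $v$-block has $m_v$ children. Then
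$$\log f_1=m_3(m_1+\log m_2),\qquad\log f_2=m_2\log(2m_1)+\log m_3.$$
If both values are at most $L$, then
$$m_1m_3\le L,\qquad m_3\log(2m_2)\le L,\qquad m_2\log(2m_1)\le L.$$
The averaging step in Appendix C reduces arbitrary blocks to these same inequalities. There are three possibilities for the size $m_1m_2m_3$:

* If $m_2\le\sqrt L$, it is at most $L^{3/2}$.
* If $m_2>\sqrt L$ and $m_1\le\sqrt{\log L}$, it is at most $2L^2/\sqrt{\log L}$.
* If $m_1>\sqrt{\log L}$, it is at most $2L^2/\log\log L$.

The choice $m_1\asymp\log L$, $m_2\asymp L/\log\log L$, $m_3\asymp L/\log L$ attains the last bound up to constants. Hence
$$\log\tau_n\asymp\sqrt{n\log\log n}.$$
The logarithm incurred by the first counter makes it necessary to take $m_1$ large, and the second counter then incurs the logarithm of $m_1$.

## VI. Conclusion

We classified the growth of the minimum preimage count of a lumping and showed that every rate in the classification occurs with two output symbols. A deterministic exponential lower bound holds for a decidable class of lossy lumpings. For all others, Proposition 1 gives the best possible replacement up to a constant factor in the exponent.

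We have not determined that constant, which in case (b) is the degree of the polynomial growth. Our decision procedure enumerates a very large finite set, and the complexity of the decision problem is left open.

## Appendix

### A. Proof of Proposition 1 and Corollary 2

For $y\in\mathcal Y$, let $A_y(i,j):=1$ if $P_{i,j}>0$ and $g(j)=y$, and $A_y(i,j):=0$ otherwise. Let $A_w$ be the product of these matrices along $w$. The sum of the entries of $A_w$ lies between $T(w)$ and $NT(w)$. Put
$$h_{ij}(w):=\log\max(1,A_w(i,j)).$$
For realizable $w$ we then have
$$1+\log T(w)\asymp1+\sum_{i,j}h_{ij}(w).\tag{6}$$

We first reduce to finitely many families of nested powers and then optimize their exponents.

#### 1) Types

The *type* of $w$ is $A_w$ with every entry truncated at $2$. The type of $uw$ is the truncated product of the types of $u$ and $w$. The types of non-empty words therefore form a finite, computable semigroup $\mathcal S$. For $e\in\mathcal S$, fix a shortest non-empty word $\bar e$ of type $e$.

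Write $w'\preceq w$ if the two words have the same type and $h_{ij}(w')\le Ch_{ij}(w)$ for all $i,j$. Here $C\ge1$ is an implied constant, and we chain only boundedly many such relations. Two facts will be used repeatedly.

* If $w$ has type $e$, then $\bar e\preceq w$. Indeed, $h_{ij}(w)\ge1$ where $e_{ij}=2$, and $h_{ij}(\bar e)=0$ elsewhere.
* The relation is preserved under concatenation with the same $C$, because $\sum_ta_t^C\le(\sum_ta_t)^C$ for $a_t\ge0$.

**Lemma 1.** *Let $e\in\mathcal S$ be idempotent and let $e_{ij}=2$. One can compute sets $\mathcal C\subseteq\mathcal R\subseteq\mathcal X^2$ and $\varepsilon\in\{0,1\}$ such that, for all $m\ge1$ and all words $u_1,\dots,u_m$ of type $e$,*
$$h_{ij}(\bar eu_1\cdots u_m\bar e)\asymp1+\varepsilon\log m+\sum_{(a,b)\in\mathcal R}\max_th_{ab}(u_t)+\sum_{(a,b)\in\mathcal C}\sum_th_{ab}(u_t).\tag{7}$$

*Proof:* Write $a\to b$ if $e_{ab}>0$. This relation is transitive. Put
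$$\mathcal R:=\{(a,b):i\to a\to b\to j\},\qquad\mathcal C:=\{(a,b)\in\mathcal R:b\to a\}.$$
Let $\varepsilon=1$ iff some $(a,b)\in\mathcal R$ satisfies $a\ne b$, $a\to a$, and $b\to b$.

For the lower bound, note that every non-empty product of the factors has type $e$. The left side is therefore at least $1$, and at least $h_{ab}(u_t)$ for all $(a,b)\in\mathcal R$ and all $t$. For $(a,b)\in\mathcal C$, a walk can pass from $a$ to $b$ on all $u_t$ with $t$ of a given parity and return in between. This gives the lower bound $\frac12\sum_th_{ab}(u_t)$. If $(a,b)$ witnesses $\varepsilon=1$, a walk can switch from $a$ to $b$ on any one of the $m$ factors, which gives $\log m$.

For the upper bound, expand the matrix entry as the sum of
$$A_{\bar e}(i,x_0)\,A_{u_1}(x_0,x_1)\cdots A_{u_m}(x_{m-1},x_m)\,A_{\bar e}(x_m,j)$$
over all sequences $i\to x_0\to\dots\to x_m\to j$. Every step $(x_{t-1},x_t)$ lies in $\mathcal R$. After a step outside $\mathcal C$, the state $x_{t-1}$ cannot recur, so there are at most $N$ such steps. The logarithm of each summand is thus at most a constant times the right side of (7). It remains to count the sequences.

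Suppose that $\mathcal C$ contains a pair $(a,b)$ with $a\ne b$. Then $a\to a\to a$ and $a\to b\to a$, so idempotence gives $e_{aa}=2$. Since $(a,a)\in\mathcal C$, the right side of (7) is at least $m$, and the bound $N^{m+1}$ on the number of sequences suffices.

Otherwise, every sequence consists of at most $N$ constant runs with distinct values. There are $O(m^N)$ such sequences. If $\varepsilon=0$, at most one run is longer than one, and there are only $O(1)$ sequences. ∎

#### 2) Reduction to nested powers

**Lemma 2.** *Let $n_1,\dots,n_m>0$ and $c^{(1)},\dots,c^{(d)}\in\mathbb R_{\ge0}^m$. There are an index $t$ and an integer $1\le m'\le m$ such that*
$$m'n_t\ge\frac{\sum_ln_l}{2(d+1)}\qquad\text{and}\qquad m'c_t^{(s)}\le\sum_lc_l^{(s)}\quad\text{for all }s.$$

*Proof:* Discard the zero vectors and scale the others to have sum $1$. Let $\rho_t\in[1/m,1]$ be the maximum of $1/m$ and all $c_t^{(s)}$. Then $\sum_t\rho_t\le d+1$, so some $t$ has $n_t/\rho_t\ge\sum_ln_l/(d+1)$. Take $m':=\lfloor1/\rho_t\rfloor$. ∎

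A *pattern* of depth $0$ is a non-empty word. A pattern of depth $k$ is an expression
$$W=u\,\bar e\,(W')^{m_k}\,\bar e\,u',\tag{8}$$
where $W'$ is a pattern of depth $k-1$ with idempotent type $e$, the possibly empty words $u,u'$ are fixed, and $m_k$ is a variable. Substituting positive integers $\mathbf m=(m_1,\dots,m_k)$ gives an *instance* $W(\mathbf m)$. All instances have the same type, which we call the type of $W$. Their lengths satisfy
$$\prod_vm_v\le|W(\mathbf m)|\lesssim\prod_vm_v.$$

**Lemma 3.** *One can compute a finite set $\mathcal W$ of patterns such that, for every non-empty word $w$, some instance $w'$ of a pattern in $\mathcal W$ satisfies $w'\preceq w$ and $|w'|\gtrsim|w|$.*

*Proof:* Give letters height $0$. A word has height at most $d+1$ if it is a concatenation of words of height at most $d$, and either there are at most two of them or all have the same idempotent type. Simon's factorization forest theorem [9] states that every non-empty word has height at most $9|\mathcal S|$.

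Let $\mathcal W_0:=\mathcal Y$. For every $W\in\mathcal W_d$, let $\mathcal W_{d+1}$ contain $W$ and the patterns $\bar eW$ and $W\bar e$ for all $e\in\mathcal S$. If $W$ has idempotent type $e$, also include $\bar eW^m\bar e$ with a new variable $m$. We show by induction that $\mathcal W_d$ suffices for words of height at most $d$. The case $d=0$ is immediate.

Factor a word $w$ of height at most $d+1$ as above. If the first or last factor has length at least $|w|/3$, apply the induction hypothesis to that factor. Replace the rest of $w$, if non-empty, by the fixed word of its type.

Otherwise $w=u_0u_1\cdots u_mu_{m+1}$, all factors have the same idempotent type $e$, and $|u_1\cdots u_m|\ge|w|/3$. Apply Lemma 2 to the lengths of $u_1,\dots,u_m$ and the $N^2$ vectors $(h_{ab}(u_t))_t$. For the resulting $t$ and $m'$ we have $m'|u_t|\gtrsim|w|$, and Lemma 1 gives
$$\bar e\,u_t^{m'}\,\bar e\preceq\bar e\,u_1\cdots u_m\,\bar e\preceq w.$$
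Now apply the induction hypothesis to $u_t$. ∎

Set $m_0:=1$. A *term* is an expression $\log(2m_b)\prod_{v\in S}m_v$, where $0\le b\le k$ and $S\subseteq\{b+1,\dots,k\}$. The constant $1$ is a term.

**Lemma 4.** *For a pattern $W$ of non-zero type, one can compute finitely many terms whose maximum $F$ satisfies*
$$1+\log T(W(\mathbf m))\asymp F(\mathbf m).$$
*Moreover, $\log\tau_n\lesssim F(\mathbf m)$ for every $n\le|W(\mathbf m)|$.*

*Proof:* We show by induction on the depth that each $h_{ij}(W(\mathbf m))$ is either zero or, up to constants, a finite sum of terms. This is clear at depth $0$. By Lemma 1, forming $\bar e(W')^{m_k}\bar e$ keeps some terms, multiplies some by $m_k$, and may introduce $1$ and $\log(2m_k)$. The results are again terms.

Next let $u,u'$ be fixed, and suppose that the type of $uwu'$ has $(i,j)$ entry $2$. Then $h_{ij}(uwu')\asymp1+\sum h_{ab}(w)$, where the sum is over the pairs with $A_u(i,a)A_{u'}(b,j)>0$. This completes the induction, and (6) gives the first claim.

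For the second claim, define *sub-instances* of $W(\mathbf m)$ recursively. At depth $0$, the word itself is the only sub-instance. In (8), replace the power by a concatenation of between $1$ and $m_k$ sub-instances of $W'(m_1,\dots,m_{k-1})$, which may differ from each other. By Lemma 1 and induction, every sub-instance is $\preceq W(\mathbf m)$.

Let $n_0:=|W(1,\dots,1)|$. A sub-instance longer than $n_0$ can be shortened to another sub-instance by deleting at most $n_0$ letters: shorten one of its constituents if possible, and otherwise delete one constituent. For $n_0\le n\le|W(\mathbf m)|$, some sub-instance therefore has length in $[n-n_0,n]$. Extend it to a realizable word of length $n$ and apply (1). For $n<n_0$, use $F\ge1$. ∎

#### 3) Optimizing the exponents

Let $(S_s,b_s)$ describe the terms of $F$. With $x_v=\log m_v$, $x_0=0$, and $\ell=\log L$, the condition $F\le L$ becomes
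$$\sum_{v\in S_s}x_v+\log(1+x_{b_s})\le\ell\qquad\text{for all }s.\tag{9}$$
Write $|x|:=\sum_vx_v$. Put $\ell_0:=\ell$ and $\ell_{i+1}:=\log(1+\ell_i)$.

**Lemma 5.** *Suppose that $k\ge1$ and that the sets $S_s$ cover $\{1,\dots,k\}$. Let $V(\ell)$ be the maximum of $|x|$ over $x\in\mathbb R_{\ge0}^k$ satisfying (9). One can compute rationals $a_0,\dots,a_k\ge0$ such that*
$$V(\ell)=a_0\ell_0-\sum_{i=1}^ka_i\ell_i+O(1),\qquad a_0\ge1+\sum_{i=1}^ka_i.\tag{10}$$

*Proof:* *Step 1: small violations can be repaired.* Let $\ell\ge1$, and suppose that $x\ge0$ violates (9) by at most $\delta$. Replace each $x_v$ by $\max(x_v-\delta,0)$. By the covering assumption, all new coordinates are at most $\ell$. In each constraint, the sum over $S_s$ either drops by at least $\delta$ or becomes zero. Since $\log(1+\ell)\le\ell$, the new vector satisfies (9). In particular,
$$V(\ell+\delta)\le V(\ell)+k\delta.\tag{11}$$
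Also $V(\ell)\ge\ell/2$ for large $\ell$, as one sees by using a single non-zero coordinate.

*Step 2: freezing the logarithms.* For a non-empty $J\subseteq\{1,\dots,k\}$ and a vector $\pi\ge0$ with $\pi_0=0$, let $\mathrm{LP}(J,\pi)$ be the linear program
$$\text{maximize }|z|\quad\text{subject to}\quad z\ge0,\quad z_v=0\ (v\notin J),\quad\sum_{v\in S_s}z_v\le\ell-\pi_{b_s}\ \text{ for all }s.$$
We only use $\pi=O(\log\ell)$, so its feasible set is a non-empty polytope. Its matrix depends only on $J$. This has three consequences.

(L1) Each coordinate of a vertex is a linear combination of $\ell,\pi_1,\dots,\pi_k$ with coefficients from a fixed finite set of rationals.

(L2) By duality, the optimum is the minimum of $\sum_s\lambda_s(\ell-\pi_{b_s})$ over the finitely many rational vertices of
$$\Big\{\lambda\ge0:\sum_{s:\,v\in S_s}\lambda_s\ge1\text{ for all }v\in J\Big\}.$$
In particular, the optimum is non-increasing and Lipschitz in $\pi$.

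(L3) Suppose that $x\ge0$ is supported in $J$, violates the constraints by at most $\delta$, and has $|x|$ at least the optimum minus $\delta$. Then some optimal point lies within distance $H\delta$ of $x$ in the maximum norm, for a constant $H$. Moreover, some optimal vertex $z$ satisfies $z_v\le(k+1)(x_v+H\delta)$ for all $v$.

The first part of (L3) is Hoffman's bound [11]: for a fixed matrix $Q$, the distance from $x$ to a non-empty set $\{z:Qz\le c\}$ is at most a constant, independent of $c$, times the largest violation at $x$. For the second part, write the optimal point as a convex combination of at most $k+1$ optimal vertices and take one of largest weight.

*Step 3: finitely many lower bounds.* A *form* is a finite rational linear combination of the $\ell_i$. Its eventual sign and order of growth are given by its first non-zero coefficient, so forms can be compared effectively.

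A *certificate* consists of a non-empty set $J$, ranks $\rho:J\to\{0,\dots,k-1\}$, and a vector $z$ of forms. Put $\pi_v:=\ell_{\rho(v)+1}$ on $J$ and $\pi_v:=0$ elsewhere. We require that $z$ is an optimal vertex of $\mathrm{LP}(J,\pi)$ for all large $\ell$, and that $z_v=O(\ell_{\rho(v)})$ on $J$. The *value* of the certificate is $|z|$. There are finitely many certificates, and they can be listed by trying all $J$, all $\rho$, and all bases of the linear program.

A certificate satisfies $\log(1+z_v)\le\pi_v+O(1)$ for all $v$. By (11), its value is at most $V(\ell)+O(1)$. By (L2), its value eventually equals $a_0\ell_0-\sum_{i\ge1}a_i\ell_i$, where for some dual vertex $\lambda$,
$$a_0=\sum_s\lambda_s,\qquad a_i=\sum_{s:\,\pi_{b_s}=\ell_i}\lambda_s.$$
Let $v:=\min J$. Whenever $v\in S_s$, we have $b_s<v$ and hence $\pi_{b_s}=0$. These constraints have total dual weight at least $1$, so $a_0\ge1+\sum_{i\ge1}a_i$.

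It remains to show that every sequence $\ell\to\infty$ has a subsequence on which some certificate has value at least $V(\ell)-O(1)$. The eventually largest certificate value then gives (10). From now on we pass to subsequences without further mention.

Call $x=x(\ell)\ge0$ *good* if it satisfies (9), if $|x|\ge V(\ell)-O(1)$, and if each coordinate is either identically zero or tends to infinity. Suppose that a non-negative vector violates (9) by $O(1)$ and has sum at least $V(\ell)-O(1)$. It becomes good after its coordinates are decreased by $O(1)$: apply Step 1 and set the bounded coordinates to zero.

*Step 4: a good vector nearly solves its frozen program.* Let $x$ be good with support $J$, and put $\pi_v:=\log(1+x_v)$. Then $x$ is feasible for $\mathrm{LP}(J,\pi)$. We claim that its optimality gap $\gamma$ is bounded.

Suppose instead that $\gamma\to\infty$. By (L3), choose an optimal $z$ with $\|z-x\|_\infty\le H\gamma$. Put
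$$\mu:=\min_{v\in J}x_v,\qquad x':=x+\min\Big(1,\frac{\mu}{H\gamma}\Big)(z-x).$$
The vector $x'$ is feasible for the linear program, and $x'\le2x$. It therefore violates (9) by at most $1$. But $|x'|-|x|=\min(\gamma,\mu/H)\to\infty$, which contradicts (11).

*Step 5: only iterated logarithms are needed.* We claim that for every $d\ge0$ there is a good vector in which each coordinate is either $\asymp\ell_i$ for some $i<d$, or is $O(\ell_d)$. For $d=0$, any good vector will do.

Let $x$ have this property for $d$, and define $J,\pi$ as in Step 4. Each $\pi_v$ is either $\ell_{i+1}+O(1)$ with $i<d$, or is $O(\ell_{d+1})$. By Step 4 and (L3), $\mathrm{LP}(J,\pi)$ has an optimal vertex $z$ with $z_v=O(x_v)$ for all $v$. Thus $z$ violates (9) by $O(1)$, and $|z|\ge|x|$. By (L1), each $z_v$ is a fixed form in $\ell_0,\dots,\ell_d$ plus $O(\ell_{d+1})$. Making $z$ good proves the claim for $d+1$.

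*Step 6: the hierarchy terminates.* Take the vector $x$ from Step 5 with $d=k+1$, and define $J,\pi$ as before. There are only $k$ coordinates, so for some $j\in\{0,\dots,k\}$ none of them is $\asymp\ell_j$. Let $J'$ consist of those $v$ with $x_v\asymp\ell_{\rho(v)}$ for some $\rho(v)<j$. All other coordinates are $O(\ell_{j+1})$. The set $J'$ is non-empty because $V(\ell)\ge\ell/2$.

Put $\pi'_v:=\ell_{\rho(v)+1}$ on $J'$ and $\pi'_v:=0$ elsewhere. Then
$$\pi'\le\pi+O(1),\qquad\|\pi-\pi'\|_\infty=O(\ell_{j+2}).$$
By Step 4, (L2), and (L3), $\mathrm{LP}(J,\pi')$ has an optimal vertex $z$ with $z_v=O(x_v+\ell_{j+2})$. By (L1), its coordinates are fixed forms in $\ell_0,\dots,\ell_j$. Outside $J'$ these forms are $O(\ell_{j+1})$, so they vanish identically.

Thus $z$ is also an optimal vertex of $\mathrm{LP}(J',\pi')$. For a fixed basis, feasibility and optimality are sign conditions on forms, so they hold for all large $\ell$. Hence $(J',\rho,z)$ is a certificate. Finally, (L2) and $\pi'\le\pi+O(1)$ give $|z|\ge|x|-O(1)\ge V(\ell)-O(1)$. ∎

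#### 4) Completing the proof

Keep only the patterns in $\mathcal W$ of non-zero type and positive depth. By Lemma 3, these suffice for all long realizable words. Compute their terms by Lemma 4.

Suppose that some pattern has a variable that occurs in none of its terms. Set that variable to $n$ and the others to $1$. Lemma 4 gives case (a).

Otherwise, every pattern satisfies $F(\mathbf m)\ge\max_v\log(2m_v)$. Lemmas 3 and 4 and (6) give $\log\tau_n\gtrsim\log n$. If some pattern has a variable whose index lies in no $S_s$, the same substitution gives $F\le\log(2n)$, and we are in case (b).

In the remaining case, Lemma 5 applies to every pattern. Let $\Lambda(L)$ be the maximum of $\prod_vm_v$ subject to $F(\mathbf m)\le L$, taken over all patterns. Rounding each $2^{x_v}$ down preserves the constraints and loses at most a constant factor. Also $2^{\ell_i}\asymp\log^{(i)}L$ for $i\ge1$. Selecting the eventually largest of the forms in (10), we obtain
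$$\Lambda(L)\asymp\Phi_\alpha(L),\qquad\alpha_0:=1/a_0,\quad\alpha_i:=a_i/a_0\ \ (i\ge1).$$
The inequality in (10) says that $\alpha$ is admissible.

Applying Lemmas 3 and 4 to a word attaining $\tau_n$ gives $n\lesssim\Lambda(C\log\tau_n)$ for a constant $C$. Conversely, Lemma 4 gives $\log\tau_n\lesssim L$ whenever $\Lambda(L)\ge n$. By (3), $\log\tau_n\asymp\phi_\alpha(n)$. Every step determining the case and $\alpha$ is effective. This proves Proposition 1.

For Corollary 2, use the given matrices as the $A_y$, and let $T(w)$ be the sum of the entries of $A_w$. Only the second claim of Lemma 4 used more than non-negativity and integrality of the matrices. For the minimum over lengths at least $n$, that claim follows directly from the first. ∎

### B. Proof of Corollary 1

Let $u$ be realizable. Choose $n$ with $\log n\ge|u|$, and let $w$ attain $\tau_n$. By irreducibility, $uu'w$ is realizable for some $u'$ with $|u'|\le N$. Its length is $n+O(\log n)$, and (1) gives
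$$\log T(uu'w)\le\log\tau_n+O(\log n).$$
Repeating this extension produces a realizable sequence $y$. Unless we are in case (c) with $\alpha_0=1$, it satisfies $\liminf_n\sqrt[n]{T(y_1^n)}=1$. In case (c), it satisfies $\log T(y_1^n)\asymp\phi_\alpha(n)$ at the ends of the extensions. Conversely, if $\alpha_0=1$, then $\log\tau_n\gtrsim n$ gives (2) for every realizable sequence with a common $C>1$.

Finally, suppose that we are in case (c) and that $uuu\cdots$ is realizable. Then $T(u^m)$ grows faster than every polynomial in $m$, so $A_u$ has spectral radius greater than $1$. Thus $T(u^m)$ grows exponentially, and (1) extends this to all prefixes. ∎

### C. Proof of Proposition 2

For case (a), take a state with output $0$ and a loop, joined in both directions to two states with output $1$. Then $T(0^n)=1$, while $T((01)^n)=2^n$ shows that the lumping is lossy.

For case (b) and for $\alpha_0=1$, apply Proposition 3 with $k=1$ and one counter of base $0$. Its value on $0^m1$ is $2m$ if it adds and $2^m$ if it multiplies.

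Now let $\alpha_0<1$ and use the counters of Section IV. Let $c_i$ be the first level of stage $i$, so that $1=c_r<\dots<c_1$. The construction has the following properties.

(P1) For $i\ge1$, a counter in $B_i$ adds at all levels $1,\dots,c_i$ and multiplies at least once in each of the stages $i,\dots,1$. A counter in $B_0$ multiplies at least once in every stage.

(P2) For $1\le i<r$, counter $s_{i+1}$ multiplies at $c_{i+1}$ and adds at every level $v$ with $c_{i+1}<v\le c_i$. It does not belong to $B_1\cup\dots\cup B_i$.

Write $L_0:=L$ and $L_i:=\log^{(i)}L$. Put $\omega_s:=L_i$ for $s\in B_i$ with $i\ge1$, and $\omega_s:=1$ for $s\in B_0$. Then
$$\Phi_\alpha(L)^q=L^p\Big/\prod_s\omega_s.\tag{12}$$
Since $\log f\asymp\max_s\log f_s$, by (3) and Proposition 3 it suffices to prove the next two statements for large $L$.

#### 1) Some block with $\asymp\Phi_\alpha(L)$ zeros has all $\log f_s\lesssim L$

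Let $\mathbf Z$ be the incidence matrix whose rows are the counters and whose columns are the sets of stage $1$.

This matrix has rank $p$. Indeed, suppose that a vector in $\mathbb R^p$ sums to zero on each of these sets. By (5), $0<\kappa<q$ and $0<q-\kappa<p-q$. Exchanging single elements therefore shows that the vector is constant on $Z^*$ and constant on its complement. The set $Z^*$ forces the first constant to vanish, and any other set then forces the second.

There is also a strictly positive $\xi$ with $\mathbf Z\xi=\mathbf1$. Spread the total weight $(p-q)/(q-\kappa)$ evenly over the sets other than $Z^*$. Each counter outside $Z^*$ receives weight $1$. Each counter in $Z^*$ receives
$$\frac{\kappa(p-q)}{q(q-\kappa)}<1,$$
by (5). Assign the missing weight to $Z^*$.

Consider the block in which every $v$-block has $m_v$ children. In stage $i\ge2$, take $m_v:=\lceil L_{i-1}\rceil$. For stage $1$, solve
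$$(\mathbf Zx)_s=\log L-\log\Big(\omega_s\prod_{v<c_1:\,s\in Z_v}m_v\Big)\qquad\text{for all }s.$$
The subtracted quantities are $O(L_2)$, so there is a solution $x=\xi\log L+O(L_2)$. Take $m_v:=\lfloor2^{x_v}\rfloor$. Then
$$\omega_s\prod_{v:\,s\in Z_v}m_v\asymp L\qquad\text{for all }s.\tag{13}$$
Throughout stage $i$, including stage $1$, we have $\log m_v\asymp L_i$ and $m_v\ge L_i$.

Follow the logarithm of the value of counter $s$ upwards from its base. It starts at $1$. It is multiplied by $m_v$ at a multiplying level and increases by $\log m_v$ at an adding level. By (P1) and the choice of bases, it is $\asymp\omega_s$ just before the first multiplication.

At any later adding level, say in stage $j$, the counter has already multiplied in stage $j$ or in stage $j+1$. Its logarithm is therefore at least $L_j$, and adding $\log m_v\asymp L_j$ changes it by a bounded factor. Hence $\log f_s\asymp L$ by (13).

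Multiply (13) over all $s$. Since $|Z_v|=q$ for every $v$, equation (12) shows that the number of zeros is $\prod_vm_v\asymp\Phi_\alpha(L)$.

#### 2) Every block with all $\log f_s\le L$ has $\lesssim\Phi_\alpha(L)$ zeros

Let $w_k$ be such a $k$-block, with $n$ zeros. For $v=k,\dots,1$, apply Lemma 2 to the children of $w_v$. Use their numbers of zeros as the $n_t$, and their values $\log f_s$, for $s\in Z_v$, as the vectors. This selects a child $w_{v-1}$ and a positive integer $m_v$, at most the number of children. Altogether, $\prod_vm_v\gtrsim n$.

For a fixed counter $s$, the numbers $\eta_v:=\log f_s(w_v)$, defined from its base upwards, are at least $1$ and satisfy
$$\eta_v\ge\begin{cases}m_v\eta_{v-1}&\text{if }s\text{ multiplies at }v,\\ \max(\eta_{v-1},\log(2m_v))&\text{if }s\text{ adds at }v.\end{cases}$$
Define its *slack* by $\sigma_s:=L/\prod_{v:\,s\in Z_v}m_v$. Since $\eta_k\le L$, we have $\sigma_s\ge1$. At every level $b$ where $s$ adds, we also have
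$$\log(2m_b)\le\sigma_s\prod_{v<b:\,s\in Z_v}m_v.\tag{14}$$
Moreover, $\prod_s\sigma_s=L^p/(\prod_vm_v)^q$. By (12), the claim follows whenever
$$\prod_s\sigma_s\gtrsim\prod_{j=1}^rL_j^{|B_j|}.\tag{15}$$

Put $D_i:=\prod_{v\le c_i}2m_v$. By (5), we can fix
$$0<\epsilon<\min\Big(1,\ \frac pq-\frac{p-q}{q-\kappa}\Big).$$

Suppose first that $D_1<L^\epsilon$. At every level $v>c_1$, exactly $q-\kappa$ of the $p-q$ counters outside $Z^*$ multiply. Their inequalities $\sigma_s\ge1$ give
$$n\lesssim\prod_vm_v\le L^{\epsilon+(p-q)/(q-\kappa)}=o(\Phi_\alpha(L)).$$

Otherwise, let $i\in\{1,\dots,r\}$ be maximal such that $D_j\ge L_{j-1}^\epsilon$ for all $j\le i$. For $1\le j\le i$ and $s\in B_j$, property (P1) and (14) give
$$\sigma_s\ge\frac{\log D_j}{k}\gtrsim L_j.\tag{16}$$
If $i=r$, this proves (15).

If $i<r$, then $D_{i+1}<L_i^\epsilon$. By (P2) and (14), every level $b$ with $c_{i+1}<b\le c_i$ satisfies $\log(2m_b)\le\sigma_{s_{i+1}}D_{i+1}$. Therefore
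$$\epsilon L_i\le\log D_i\le\log D_{i+1}+k\,\sigma_{s_{i+1}}D_{i+1}\lesssim\sigma_{s_{i+1}}L_i^\epsilon,$$
and so
$$\sigma_{s_{i+1}}\gtrsim L_i^{1-\epsilon}\gtrsim\prod_{j>i}L_j^{|B_j|}.$$
By (P2), this counter is not among those used in (16). Multiplying the bounds proves (15). ∎
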